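\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\states}{\mathcal X}
\newcommand{\cset}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\lpr}{\underline P}
\newcommand{\nex}{\underline E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ng}{N_{\mathrm g}}
\newcommand{\Ne}{N_{\mathrm e}}
\newcommand{\Nu}{N_{\mathrm u}}
\newcommand{\Nb}{N_{\mathrm b}}

\title{Gambles, extreme points or bits: the size of finite approximations of coherent lower previsions on large probability spaces}
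\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coherent lower prevision on a finite sample space is usually approximated either by its values on finitely many gambles or by finitely many points of its credal set. The error of a given approximation can be bounded, but such bounds do not tell which kind of description is shorter, or whether some other encoding would be shorter than both.

This paper answers these questions for the Euclidean distance between lower previsions. Let the sample space have $n$ elements, let the error $\eps\in(0,1)$ be fixed, and suppose that $4/(27\eps^2)$ is not an integer. In the worst case the number of gambles needed and the number of extreme points needed are both of order exactly $n^k$, where $k=\lceil 4/(27\eps^2)\rceil$. Every encoding needs $\Omega(n^k)$ bits, and one set of $O(n^k\log n)$ gambles serves all lower previsions at once. For every $k$, the logarithmic factor is necessary for some values of $\eps$ and can be removed for others.
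\end{abstract}

\section{Introduction}
\emph{Coherent lower previsions} describe uncertainty by a closed convex set of probability distributions, the \emph{credal set}, in place of a single distribution \cite{walley,augustin}. Already on three points this set can be any closed convex subset of a triangle. For computation it is therefore replaced by something finite, and there are two common ways to do so. One records the lower previsions of finitely many gambles and uses their \emph{natural extension}, which approximates the credal set from outside. Lower probabilities are the best known instance \cite{antonucci,montes}. The other keeps finitely many distributions and uses their convex hull, which approximates the credal set from inside (see e.g.\ \cite{troffaes}).

\v{S}kulj \cite{skulj} studied the error of the first method. He measured it by the largest difference of two lower previsions on a gamble of unit Euclidean norm, and bounded the distance between two coherent extensions of given assessments. One of his reasons for working with gambles is that the extreme points of a credal set tend to be too numerous, and he names the choice of good gambles as a problem for further research.

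In this paper we ask whether gambles really give the shorter description. Fix an error $\eps$ and let the number $n$ of states grow. How many gambles are needed to approximate a coherent lower prevision within $\eps$, and how many extreme points? Could a different encoding improve on both? How much is lost if the gambles have to be chosen before the lower prevision is known?

All these questions are governed by one integer. Put
\[
\eps_0=1,\qquad \eps_k=\frac{2}{\sqrt{27k}}\quad(k\ge1),
\]
and let $\eps_k<\eps<\eps_{k-1}$. Our main result, Corollary~\ref{cor-main}, states that in the worst case $\Theta(n^k)$ gambles are necessary and sufficient, and that the same is true of extreme points. The number of bits in an optimal encoding and the size of an optimal set of gambles fixed in advance both lie between constant multiples of $n^k$ and $n^k\log n$. Both ends of this range are attained, for every $k$. Thus the best possible error is a step function of the exponent of the budget: for large $n$, a budget of $n^{2.9}$ gambles gives the same limiting error as a budget of $n^{2.1}$. We also find the asymptotics of the logarithms of all four quantities whenever $\eps\to0$ and $n\eps^2\to\infty$.

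Geometrically, we approximate convex subsets of a simplex by polytopes in the Hausdorff distance. For fixed $n$ and $\eps\to0$ the answer is classical. The numbers of half-spaces, vertices and bits are all of order $\eps^{-(n-2)/2}$, by results of Dudley \cite{dudley}, Bronshtein and Ivanov \cite{bi}, and Bronshtein \cite{bronshtein}. These bounds are exponential in $n$. In high dimension, Barvinok \cite{barvinok} treats approximation up to a dilation, and Gorodzha, Hoehner and Kur \cite{ghk} compare vertices with facets for the ball under volume error. For the Hausdorff distance, Dey, Molinaro and Wang \cite{dmw} approximate polytopes in the cube by sparse inequalities, and Blum, Har-Peled and Raichel \cite{bhr} give algorithms for finding small inner approximations of a given set. The closest bound for our problem comes from Maurey's sampling argument \cite{pisier}. It gives an $\eps$-net of the simplex with $n^{O(1/\eps^2)}$ points, and hence inner and outer approximations of that size. So polynomial growth is to be expected. To our knowledge, the exponent has not been determined before for any of the four quantities.

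The paper is organized in the following way. Section~\ref{s-not} fixes the notation and defines the four measures of size. Section~\ref{s-red} contains two reductions on credal sets. Upper bounds are derived in Section~\ref{s-up} and lower bounds in Section~\ref{s-low}. They are combined in Section~\ref{s-main}, where we also make a comparison with lower probabilities. Section~\ref{s-con} lists the questions that remain open.

\section{Notation and basic results}\label{s-not}

\subsubsection*{Gambles and linear previsions}
The sample space $\states$ has $n\ge2$ elements, and a \emph{gamble} is a map $\states\to\RR$. We write $1_A$ for the indicator of $A\subseteq\states$, $f\cdot g$ for the standard inner product and $\|f\|$ for the Euclidean norm. The positive and negative parts of $f$ are $f^+$ and $f^-$, so that $f=f^+-f^-$. Products of gambles and inequalities between them are pointwise. A \emph{linear prevision} $P$ is identified with its probability mass vector, whose entries are denoted by $P(x)$. Thus $P(f)=P\cdot f$.

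\subsubsection*{Coherent lower previsions}
A \emph{coherent lower prevision} is a functional $\lpr(f)=\min_{P\in\cset}P(f)$ on the set of all gambles, where $\cset=\cset(\lpr)$ is a nonempty closed convex set of linear previsions. It is monotone and satisfies $\lpr(f+c)=\lpr(f)+c$ for constants $c$. Consequently
\begin{equation}\label{eq-lip}
|\lpr(f)-\lpr(g)|\le\max_{x}|f(x)-g(x)|.
\end{equation}
Convex combinations of coherent lower previsions are coherent. As in \cite{skulj}, we use the distance
\[
d(\lpr,\lpr')=\max_{\|h\|=1}|\lpr(h)-\lpr'(h)|,
\]
which equals the Euclidean Hausdorff distance between the credal sets \cite[Lemma 1.8.14]{schneider}.

\subsubsection*{The natural extension}
Let $\K$ be a finite set of gambles. The \emph{natural extension} $\nex_\K$ of the restriction of $\lpr$ to $\K$ is the lower envelope of
\[
\{P\colon P(f)\ge\lpr(f)\text{ for every }f\in\K\}.
\]
It coincides with $\lpr$ on $\K$. It is the smallest coherent lower prevision that dominates $\lpr$ on $\K$, and in particular $\nex_\K\le\lpr$.

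\subsubsection*{Four measures of size}
For $0<\eps<1$ we define the following integers.
\begin{itemize}
\item $\Ng(n,\eps)$ is the least $N$ such that for every coherent $\lpr$ there is a set $\K$ of at most $N$ \emph{gambles} with $d(\lpr,\nex_\K)\le\eps$.
\item $\Ne(n,\eps)$ is the least $N$ such that every coherent $\lpr$ is within $\eps$ of the lower envelope of a set $\V\subseteq\cset(\lpr)$ with at most $N$ elements. It counts the \emph{extreme points} of an inner approximation.
\item $\Nu(n,\eps)$ is the least size of a \emph{universal} set of gambles, that is, a set $\K$ such that any two coherent lower previsions coinciding on $\K$ are within $\eps$ of each other.
\item $\Nb(n,\eps)$ is the least $N$ such that the coherent lower previsions can be divided into at most $2^N$ classes of diameter at most $\eps$. This is the number of \emph{bits} needed by an arbitrary encoding, or the metric entropy \cite{kt}.
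\end{itemize}
We have
\begin{equation}\label{eq-order}
\Ng\le\Nu\qquad\text{and}\qquad\Ne\le\Nu.
\end{equation}
The first inequality is immediate. For the second, choose for each $f$ in a universal set a point of $\cset(\lpr)$ at which $\lpr(f)$ is attained. The lower envelope of these points coincides with $\lpr$ on that set.

We will repeatedly use that the number of vectors of $r$ non-negative integers with sum at most $M$ is
\begin{equation}\label{eq-count}
\binom{r+\lfloor M\rfloor}{r}\le2^{r+M}.
\end{equation}

\section{Two reductions on credal sets}\label{s-red}

\subsection{Gambles with few losses}
The thresholds from the introduction can be written as
\begin{equation}\label{eq-epsk}
\eps_k=\max_{s=1,2,\dots}\frac{s-k}{s^{3/2}}.
\end{equation}
The maximum is attained at $s_0=1$ for $k=0$, and at $s_k=3k$ for $k\ge1$.

\begin{prop}\label{prop-tail}
Let $0\le k\le n$, let $Q$ be a linear prevision and let $g\ge0$ be a gamble. There is a set $S\subseteq\states$ with $k$ elements such that $Q(g1_{\states\setminus S})\le\eps_k\|g\|$.
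\end{prop}
\begin{proof}
We may assume $\|g\|=1$. Let $y_1\ge\dots\ge y_n$ be the numbers $(Q(x)g(x))^{2/3}$ in decreasing order, and let $S$ consist of the states that give the first $k$ of them. By H\"older's inequality,
\[
\sum_i y_i\le\Big(\sum_xQ(x)\Big)^{2/3}\Big(\sum_xg(x)^2\Big)^{1/3}=1 .
\]
Let $u_s\in\RR^n$ have its first $s$ entries equal to $1/s$ and the others equal to $0$. With $y_{n+1}=0$ we have $y=\sum_s\lambda_su_s$, where $\lambda_s=s(y_s-y_{s+1})\ge0$ and $\sum_s\lambda_s=\sum_iy_i\le1$. The function $\Phi(z)=\sum_{i>k}z_i^{3/2}$ is convex on non-negative vectors and vanishes at $0$. By \eqref{eq-epsk} it satisfies $\Phi(u_s)\le\eps_k$ for every $s$. Hence $Q(g1_{\states\setminus S})=\Phi(y)\le\eps_k$.
\end{proof}

\begin{rem}
After the use of H\"older's inequality, this is the sharp form of Stechkin's estimate for best $k$-term approximation, with exponents $2/3$ and $1$. Both the estimate and the convexity argument are known; see \cite[Theorem 2.5]{fr}.
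\end{rem}

For a gamble $h$ and a set $S$ put
\[
h_S=h^+-h^-1_S .
\]
This gamble keeps all gains of $h$, but keeps its losses only on $S$. Clearly $h_S\ge h$ and $\|h_S\|\le\|h\|$.

\begin{cor}\label{cor-losses}
Let $0\le k\le n$. For every coherent $\lpr$ and every gamble $h$ there is a set $S$ with $k$ elements such that
\[
\lpr(h)\le\lpr(h_S)\le\lpr(h)+\eps_k\|h^-\|.
\]
\end{cor}
\begin{proof}
Take $Q\in\cset(\lpr)$ with $Q(h)=\lpr(h)$, and apply Proposition~\ref{prop-tail} to $g=h^-$. Then $\lpr(h_S)\le Q(h_S)=Q(h)+Q(h^-1_{\states\setminus S})$.
\end{proof}

\subsection{Representative points of a credal set}
Only $k$ losses matter, up to the error $\eps_k$. The gains may still be spread over the whole space. We now show that, once the losses have been located, the gains affect the size of a description only by a factor independent of $n$. For a credal set $\cset$ and a vector $b\ge0$ write $\cset[b]=\{P\in\cset\colon P\ge b\}$.

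\begin{prop}\label{prop-tree}
Let $m\ge1$ be an integer and let $a\ge0$ satisfy $\cset[a]\ne\emptyset$. There is a collection of at most $m^m$ pairs $(b,R)$ such that
\begin{enumerate}[(i)]
\item $b\ge a$, and $b-a$ has at most $m$ non-zero entries;
\item $R\in\cset$ and $b\le R\le b+2/m$;
\item the sets $\cset[b]$ cover $\cset[a]$.
\end{enumerate}
\end{prop}
\begin{proof}
We build a tree with root $a$, whose nodes are vectors $b$ with $\cset[b]\ne\emptyset$. If some $R\in\cset[b]$ satisfies $R\le b+2/m$, then $b$ is a leaf, and we add one such pair $(b,R)$ to the collection.

Otherwise $\max_x(P(x)-b(x))>2/m$ for every $P$ in the compact convex set $\cset[b]$. By the minimax theorem there is a probability mass vector $\mu$ with
\[
\mu\cdot(P-b)>2/m\qquad\text{for every }P\in\cset[b].
\]
The set $T=\{x\colon\mu(x)>1/m\}$ has fewer than $m$ elements. Since $P-b$ is non-negative with sum at most $1$, the states outside $T$ contribute at most $1/m$ to the inner product. The states in $T$ therefore contribute more than $1/m$, and so $P(x)-b(x)>1/m$ for some $x\in T$. Hence the sets $\cset[b+1_{\{x\}}/m]$, $x\in T$, cover $\cset[b]$. We take as children of $b$ those vectors $b+1_{\{x\}}/m$ for which this set is nonempty.

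Each step raises the sum of the entries of $b$ by $1/m$, and this sum never exceeds $1$. So the tree has depth at most $m$ and at most $m^m$ leaves. Properties (i)--(iii) hold by construction.
\end{proof}

\begin{rem}
The search tree is modelled on the construction of representative families of sets \cite{monien}. The minimax theorem supplies the small set on which to branch.
\end{rem}

\begin{cor}\label{cor-rep}
For all $k\ge1$ and $\delta>0$ there is a number $L$, independent of $n$, with the following property. For every coherent $\lpr$ and every set $S$ with $k$ elements there are sets $\V_S\subseteq\cset(\lpr)$ and $T_S\supseteq S$, each with at most $L$ elements, such that
\begin{equation}\label{eq-rep}
\lpr(g1_{T_S})\le\lpr(g)\le\min_{R\in\V_S}R(g)\le\lpr(g1_{T_S})+\delta
\end{equation}
whenever $\|g\|\le1$ and $g\ge0$ outside $S$.
\end{cor}
\begin{proof}
Let $\cset=\cset(\lpr)$ and $m=\lceil4/\delta^2\rceil$. Apply Proposition~\ref{prop-tree} to every vector $a$ that vanishes outside $S$, has entries in $\{0,1/m,\dots,1\}$ and satisfies $\cset[a]\neq\emptyset$. Let $\V_S$ consist of all resulting points $R$, and let $T=T_S$ be the union of $S$ and the supports of all resulting vectors $b$. Both sets have at most $L=k+m^{m+1}(m+1)^k$ elements.

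The first two inequalities in \eqref{eq-rep} follow from $g1_T\le g$ and $\V_S\subseteq\cset$. For the third, take $P\in\cset$ with $P(g1_T)=\lpr(g1_T)$. Obtain $a$ by rounding the entries of $P1_S$ down to multiples of $1/m$, and take a pair $(b,R)$ belonging to $a$ with $P\ge b$. Put $D=R-P1_T$.

Since $b$ vanishes outside $T$, we have $P1_T\ge b$, and so $D\le2/m$ everywhere. On $S$ we have $R\ge a\ge P-1/m$, and so $D\ge-1/m$ there. Let $v(x)=D^+(x)$ where $g(x)\ge0$, and $v(x)=D^-(x)$ where $g(x)<0$. The second case occurs only in $S$. Thus $0\le v\le2/m$ and $\sum_xv(x)\le\sum_x|D(x)|\le2$, which gives $\|v\|^2\le4/m$. Finally,
\[
R(g)-P(g1_T)=D\cdot g\le v\cdot|g|\le\|v\|\le\delta .\qedhere
\]
\end{proof}

\section{Upper bounds}\label{s-up}

\subsection{Approximations adapted to the lower prevision}

\begin{prop}\label{prop-adapted}
Let $k\ge1$ and $\eps>\eps_k$. There is a constant $C$, depending only on $k$ and $\eps$, such that $\Ng(n,\eps)$ and $\Ne(n,\eps)$ are at most $C\binom nk$ for all $n\ge k$.
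\end{prop}
\begin{proof}
Let $\delta=(\eps-\eps_k)/3$. Given $\lpr$, take the sets $\V_S$ and $T_S$ of Corollary~\ref{cor-rep} for all $k$-element sets $S$. Let $h$ be any gamble with $\|h\|=1$.

The union $\V$ of the sets $\V_S$ has at most $L\binom nk$ elements. Choose $S$ for $\lpr$ and $h$ by Corollary~\ref{cor-losses}. By \eqref{eq-rep},
\[
\lpr(h)\le\min_{R\in\V}R(h)\le\min_{R\in\V_S}R(h_S)\le\lpr(h_S)+\delta\le\lpr(h)+\eps_k+\delta .
\]
This proves the bound on $\Ne$.

Now let $\K$ consist of the gambles that take values in $\delta\ZZ\cap[-1,1]$ and vanish outside one of the sets $T_S$. Then $|\K|\le(1+2/\delta)^L\binom nk$. This time we choose $S$ by applying Corollary~\ref{cor-losses} to $\nex_\K$ and $h$. The gamble $g=h_S1_{T_S}$ satisfies $g\le h_S$, and it differs pointwise by at most $\delta$ from some $f\in\K$. By \eqref{eq-rep} and \eqref{eq-lip},
\begin{align*}
\lpr(h)&\le\lpr(h_S)\le\lpr(g)+\delta\le\lpr(f)+2\delta=\nex_\K(f)+2\delta\\
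&\le\nex_\K(g)+3\delta\le\nex_\K(h_S)+3\delta\le\nex_\K(h)+\eps .
\end{align*}
Together with $\nex_\K\le\lpr$, this proves the bound on $\Ng$.
\end{proof}

\begin{rem}
The points of $\V$ need not be extreme points of $\cset(\lpr)$, but this can be arranged. By Maurey's argument \cite{pisier}, each of them lies within $1/\sqrt t$ of an average of $t$ extreme points. Substituting these multiplies $|\V|$ by at most $t$ and adds at most $1/\sqrt t$ to the error, so the order $n^k$ is unchanged.
\end{rem}

\subsection{A set of gambles fixed in advance}
The sets $T_S$ depend on $\lpr$. For a universal set of gambles we handle the gains differently, by merging states at random into a bounded number of groups. The overestimate used below is the one on which the count-min sketch is based \cite{cm}.

Fix an integer $m\ge1$. Let $\W$ be the set of non-negative gambles of norm at most $1$ whose values are multiples of $1/m$. Let $\W_k$ consist of the elements of $\W$ that are non-zero in at most $k$ states. The values of an element of $\W_k$ sum to at most $\sqrt k$, so for $0\le k\le n$ estimate \eqref{eq-count} gives
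\begin{equation}\label{eq-wk}
|\W_k|\le\binom nk2^{k+m\sqrt k}.
\end{equation}

\begin{prop}\label{prop-hash}
There is a set $\U$ of at most $2^{8m^2}\ln n$ gambles with values in $[0,m]$ such that, for every $w\in\W$ and every linear prevision $Q$, some $u\in\U$ satisfies $u\ge w$ and $Q(u)\le Q(w)+1/m$.
\end{prop}
\begin{proof}
Let $r=4m^2$ and $t=\lceil4m^2\ln n\rceil$. Choose maps $\phi_1,\dots,\phi_t\colon\states\to\{1,\dots,r\}$ independently and uniformly at random. For $x\ne y$, the number $Z$ of indices $i$ with $\phi_i(x)=\phi_i(y)$ is binomial with parameters $t$ and $1/r$. Markov's inequality for $e^Z$ gives
\[
\Pr(Z>t/m^2)\le\exp\Big(\frac{(e-1)t}{r}-\frac t{m^2}\Big)\le\exp\Big(-\frac t{2m^2}\Big)\le n^{-2}.
\]
We can therefore fix the maps so that every pair of distinct states is merged by at most $t/m^2$ of them.

Let $\U$ consist of the gambles $v\circ\phi_i$, where $v$ assigns to $1,\dots,r$ non-negative multiples of $1/m$ with sum at most $m$. By \eqref{eq-count}, $|\U|\le2^{5m^2}t\le2^{5m^2}\cdot6m^2\ln n\le2^{8m^2}\ln n$.

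If $w\in\W$, then $w\le mw^2$, and so $\sum_yw(y)\le m$. Hence the gambles
\[
u_i(x)=\sum_{y\colon\phi_i(y)=\phi_i(x)}w(y)
\]
belong to $\U$, and they dominate $w$. Their average is at most $w(x)+m^{-2}\sum_yw(y)\le w(x)+1/m$ at every $x$. One of them therefore satisfies $Q(u_i)\le Q(w)+1/m$.
\end{proof}

Define
\[
\K_k=\{u-w\colon u\in\U,\ w\in\W_k\}.
\]
We say that $\lpr$ and $\lpr'$ are \emph{close} on a set of gambles if $|\lpr(f)-\lpr'(f)|\le1/m$ for every $f$ in that set.

\begin{prop}\label{prop-close}
Let $0\le k\le n$, let $\lpr$ and $\lpr'$ be coherent, and let $\|h\|=1$.
\begin{enumerate}[(i)]
\item If they are close on $\K_k$, then $|\lpr(h)-\lpr'(h)|\le\eps_k\|h^-\|+4/m$.
\item If they are close on $-\W_k$, then $|\lpr(h)-\lpr'(h)|\le\eps_k\|h^-\|+\|h^+\|+3/m$.
\end{enumerate}
\end{prop}
\begin{proof}
By symmetry it suffices to bound $\lpr(h)-\lpr'(h)$. Let $g$ be obtained by rounding the values of $h$ towards zero to multiples of $1/m$. By \eqref{eq-lip}, passing from $h$ to $g$ changes the difference by at most $2/m$. Moreover $g^+,g^-\in\W$, $g^+\le h^+$ and $g^-\le h^-$.

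Take $Q\in\cset(\lpr')$ with $Q(g)=\lpr'(g)$. Proposition~\ref{prop-tail} gives a set $S$ such that $w=g^-1_S\in\W_k$ satisfies $Q(w)\ge Q(g^-)-\eps_k\|h^-\|$. In case (i), let $u\in\U$ be given by Proposition~\ref{prop-hash} for $g^+$ and $Q$. In case (ii), let $u$ be the constant $\|h^+\|$. In both cases $f=u-w\ge g$ and $\lpr(f)\le\lpr'(f)+1/m$. Thus
\[
\lpr(g)\le\lpr(f)\le Q(f)+\frac1m\le\lpr'(g)+\eps_k\|h^-\|+Q(u-g^+)+\frac1m .
\]
The term $Q(u-g^+)$ is at most $1/m$ in case (i) and at most $\|h^+\|$ in case (ii).
\end{proof}

Suppose that the gambles of a set $\K$ take values in $[-1,m]$, and that closeness on $\K$ implies distance at most $\eps$. Then $\K$ is universal. Moreover, we can classify lower previsions by the integers $\lfloor m\lpr(f)\rfloor$, $f\in\K$. Members of one class are close on $\K$, and each integer takes at most $m^2+m+1\le4^m$ values. Therefore
\begin{equation}\label{eq-bits}
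\Nu(n,\eps)\le|\K|\qquad\text{and}\qquad\Nb(n,\eps)\le2m|\K| .
\end{equation}

\begin{cor}\label{cor-univ}
If $1\le k\le n$ and $\eps\ge\eps_k+4/m$, then each of $\Ng$, $\Ne$, $\Nu$ and $\Nb$ is at most
\[
\binom nk\,2^{2k+10m^2}\ln n .
\]
\end{cor}
\begin{proof}
By Proposition~\ref{prop-close}(i), the bounds \eqref{eq-bits} apply to $\K_k$, and $|\K_k|\le|\U|\,|\W_k|$. Now use \eqref{eq-order}, \eqref{eq-wk} and Proposition~\ref{prop-hash}, together with $2m\le2^{m^2}$ and $m\sqrt k\le(m^2+k)/2$.
\end{proof}

\subsection{An improved bound}
When $\eps$ is only slightly smaller than $\eps_{k-1}$, the logarithm can be removed. For $k\ge1$ put
\[
\theta_k=\frac{\eps_{k-1}-\eps_k}{2},\qquad\beta_k=\eps_{k-1}\sqrt{1-\theta_k^2}<\eps_{k-1}.
\]

\begin{cor}\label{cor-nolog}
For fixed $\eps>\beta_k$, both $\Nu(n,\eps)$ and $\Nb(n,\eps)$ are $O(n^k)$.
\end{cor}
\begin{proof}
Choose $m\ge4/(\eps-\beta_k)$. The set $\K=\K_{k-1}\cup(-\W_k)$ has $O(n^{k-1}\log n+n^k)=O(n^k)$ elements. Let $\lpr$ and $\lpr'$ be close on $\K$, and let $\|h\|=1$.

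If $\|h^+\|\ge\theta_k$, then $\|h^-\|\le\sqrt{1-\theta_k^2}$. Proposition~\ref{prop-close}(i), with $k-1$ in place of $k$, bounds $|\lpr(h)-\lpr'(h)|$ by $\beta_k+4/m$. If $\|h^+\|<\theta_k$, part (ii) bounds it by $\eps_k+\theta_k+3/m$, and
\[
\eps_k+\theta_k=\eps_{k-1}-\theta_k\le\eps_{k-1}(1-\theta_k^2)\le\beta_k .
\]
So $d(\lpr,\lpr')\le\eps$, and \eqref{eq-bits} applies.
\end{proof}

\section{Lower bounds}\label{s-low}

\subsection{Credal sets generated by almost disjoint events}
Let $j\ge0$, let $s=s_j$ be the maximizer in \eqref{eq-epsk}, and let $n\ge s$. Take a maximal family $\F$ of $s$-element subsets of $\states$ any two of which share at most $j$ elements. By maximality, every $s$-element set shares at least $j+1$ elements with some member of $\F$. This gives the usual packing bound
\begin{equation}\label{eq-pack}
|\F|\ge\frac{\binom ns}{\binom s{j+1}\binom{n-j-1}{s-j-1}}=\frac{\binom n{j+1}}{\binom s{j+1}^2}.
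\end{equation}
Let $Q_A=1_A/s$ be the uniform distribution on $A\in\F$. Then
\begin{equation}\label{eq-overlap}
Q_A(1_A)=1,\qquad Q_B(1_A)\le j/s\quad(B\ne A),\qquad1-j/s=\eps_j\|1_A\|.
\end{equation}
For a nonempty $\G\subseteq\F$, let $\lpr_\G$ be the lower envelope of $\{Q_A\colon A\in\G\}$. These points play the role of the disjoint spherical caps in the classical entropy bounds \cite{dudley,bronshtein}.

\begin{prop}\label{prop-lower}
Let $0<\eps<\eps_j$ and $\gamma=(\eps_j-\eps)\sqrt s$, and suppose that $|\F|\ge2/\gamma$. Then each of $\Ng$, $\Ne$, $\Nu$ and $\Nb$ is at least $\gamma|\F|/2$.
\end{prop}
\begin{proof}
Note that $0<\gamma<1$ and $1-\eps\sqrt s=j/s+\gamma$.

\emph{Extreme points.} Suppose that the lower envelope of $\V\subseteq\cset(\lpr_\F)$ is within $\eps$ of $\lpr_\F$. Write each $R\in\V$ as a convex combination $\sum_B\lambda_B(R)Q_B$. Since $\lpr_\F(-1_A)=-1$, for every $A\in\F$ some $R\in\V$ has $R(1_A)\ge1-\eps\sqrt s=j/s+\gamma$. By \eqref{eq-overlap}, $R(1_A)\le\lambda_A(R)+j/s$, and so $\lambda_A(R)\ge\gamma$. One point $R$ can satisfy this for at most $1/\gamma$ sets $A$. Hence $|\V|\ge\gamma|\F|$.

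\emph{Gambles.} Let $\lpr$ be the lower envelope of
\[
\cset=\{P\colon P(1_A)\le j/s+\gamma/2\text{ for every }A\in\F\}.
\]
By \eqref{eq-overlap}, the average of any $2/\gamma$ or more distinct points $Q_B$ belongs to $\cset$. In particular $\cset\ne\emptyset$. Suppose that $d(\lpr,\nex_\K)\le\eps$. No $Q_A$ belongs to the credal set of $\nex_\K$, since otherwise
\[
\lpr(-1_A)-\nex_\K(-1_A)\ge1-j/s-\gamma/2>\eps\sqrt s .
\]
So for every $A\in\F$ there is an $f\in\K$ with $Q_A(f)<\lpr(f)$. If one gamble $f$ did this for $2/\gamma$ or more sets $A$, the average $P$ of the corresponding points would lie in $\cset$ and satisfy $P(f)<\lpr(f)$, which is impossible. Hence $|\K|\ge\gamma|\F|/2$. By \eqref{eq-order}, the same bound holds for $\Nu$.

\emph{Bits.} If $A\in\G\setminus\G'$, then \eqref{eq-overlap} gives $\lpr_{\G'}(-1_A)-\lpr_\G(-1_A)\ge\eps_j\|1_A\|$. The $2^{|\F|}-1$ lower previsions $\lpr_\G$ thus have mutual distances greater than $\eps$, and $\Nb\ge|\F|-1\ge|\F|/2$.
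\end{proof}

\subsection{The logarithmic factor}
For $k\ge1$ put
\[
\alpha_k=\bigg(\eps_k^2+\frac1{9k^2\binom{3k}k}\bigg)^{1/2}>\eps_k .
\]

\begin{prop}\label{prop-log}
For every $k\ge1$ there is a $c>0$ such that, for all large $n$, there are at least $n^{cn^k}$ coherent lower previsions with mutual distances at least $\alpha_k$.
\end{prop}
\begin{proof}
Take the family $\F$ for $j=k$, so that $s=3k$, and put $\ell=\binom sk$. Call $\G\subseteq\F$ \emph{sparse} if any two of its members share fewer than $k$ elements.

The members of $\F$ that contain a given $k$-element set are disjoint outside it, so there are at most $n$ of them. Each member therefore shares at least $k$ elements with at most $\ell n$ members, itself included. Let $t=\lfloor|\F|/(2\ell n)\rfloor$. By \eqref{eq-pack}, $t\ge cn^k$ for large $n$. If we build a sparse family of size $t$ one member at a time, there are at least $|\F|/2$ choices at each step. So the number of sparse families of size $t$ is at least
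\[
\frac{(|\F|/2)^t}{t!}\ge\Big(\frac{|\F|}{2t}\Big)^t\ge n^t .
\]

Let $\G\ne\G'$ be two of them, and take $A\in\G\setminus\G'$. Since $\G'$ is sparse, at most $\ell$ of its members meet $A$ in $k$ elements. The others meet $A$ in at most $k-1$ elements. Choose a state outside $A$ in each member of the first kind, and let $Y$ be the set of chosen states. Put
\[
h=\tau1_Y-1_A,\qquad\tau=\frac3{2\ell}\le1 .
\]
Then $Q_A(h)=-1$, while $Q_B(h)\ge(\tau-k)/s$ for every $B\in\G'$. Also $\|h\|^2\le s+\ell\tau^2$. Consequently
\[
d(\lpr_\G,\lpr_{\G'})^2\ge\frac{(2/3+\tau/s)^2}{s+\ell\tau^2}=\frac4{9s}+\frac1{s^2\ell}=\alpha_k^2 .\qedhere
\]
\end{proof}

This bounds the number of bits from below. It does not yet bound the number of gambles, because the lower prevision of a gamble is a real number, and a gamble with values of very different magnitudes may reveal many bits. The next proposition shows that in a universal set a gamble is nevertheless worth only a bounded number of bits on average.

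\begin{prop}\label{prop-worth}
Let $0<\eps<1$ and $\alpha>\eps$, and put $\delta=(\alpha-\eps)/4$. If there are $J$ coherent lower previsions with mutual distances at least $\alpha$, then
\[
\Nu(n,\eps)\ge\frac{\log_2J-1}{1+2/\delta}.
\]
\end{prop}
\begin{proof}
Let $\K$ be a universal set with $N$ elements. By adding constants we may assume that $\min f=0$ for every $f\in\K$. Let $\lpr_1,\dots,\lpr_J$ be the given lower previsions. Choose a point in each of their credal sets and let $R$ be the average of these points. Then $0\le J^{-1}\sum_i\lpr_i(f)\le R(f)$ for $f\in\K$. Define
\[
z_i(f)=\Big\lfloor\frac{\lpr_i(f)}{\delta R(f)}\Big\rfloor\qquad(f\in\K).
\]
If $R(f)=0$, then all $\lpr_i(f)$ vanish, and we set $z_i(f)=0$. The average over $i$ of $\sum_fz_i(f)$ is at most $N/\delta$, so this sum is at most $2N/\delta$ for at least $J/2$ indices. If the vectors $z_i$ are distinct, then \eqref{eq-count} gives $J/2\le2^{N+2N/\delta}$, which is the claim.

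Suppose that $z_i=z_{i'}$ with $i\ne i'$. Then $\lpr_{i'}(f)\le\lpr_i(f)+\delta R(f)$ on $\K$. Consider the coherent lower previsions
\[
\lpr(h)=\frac{\lpr_{i'}(h)+\delta\min h}{1+\delta},\qquad\lpr'(h)=\frac{\lpr_i(h)+\delta R(h)}{1+\delta}.
\]
We have $\lpr'\ge\lpr$ on $\K$, so $\lpr'$ dominates the natural extension $\nex_\K$ of the restriction of $\lpr$. Since $\K$ is universal, $\lpr(h)-\lpr'(h)\le\lpr(h)-\nex_\K(h)\le\eps$ whenever $\|h\|=1$. Hence
\[
\lpr_{i'}(h)-\lpr_i(h)\le(1+\delta)\eps+\delta\,(R(h)-\min h)\le\eps+3\delta .
\]
Interchanging $i$ and $i'$, we obtain $d(\lpr_i,\lpr_{i'})\le\eps+3\delta<\alpha$, a contradiction.
\end{proof}

\section{The size of optimal approximations}\label{s-main}

\subsection{Fixed error}
We can now answer the questions from the introduction.

\begin{cor}[Main result]\label{cor-main}
Let $k\ge1$ and $\eps_k<\eps<\eps_{k-1}$. As $n\to\infty$, with constants that depend only on $\eps$:
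\begin{enumerate}[(i)]
\item $\Ng(n,\eps)$ and $\Ne(n,\eps)$ are $\Theta(n^k)$;
\item $\Nu(n,\eps)$ and $\Nb(n,\eps)$ are $\Omega(n^k)$ and $O(n^k\log n)$;
\item if moreover $\eps<\alpha_k$, then $\Nu(n,\eps)$ and $\Nb(n,\eps)$ are $\Theta(n^k\log n)$;
\item if moreover $\eps>\beta_k$, then $\Nu(n,\eps)$ and $\Nb(n,\eps)$ are $\Theta(n^k)$.
\end{enumerate}
Since $\alpha_k>\eps_k$ and $\beta_k<\eps_{k-1}$, the last two cases both occur for every $k$.
\end{cor}
\begin{proof}
Proposition~\ref{prop-lower} with $j=k-1$, together with \eqref{eq-pack}, shows that all four quantities are $\Omega(n^k)$. The upper bounds in (i), (ii) and (iv) are Proposition~\ref{prop-adapted}, Corollary~\ref{cor-univ} and Corollary~\ref{cor-nolog}. In case (iii), the lower previsions of Proposition~\ref{prop-log} must lie in different classes, so $\Nb\ge cn^k\log_2n$. Proposition~\ref{prop-worth} with $\alpha=\alpha_k$ gives a bound of the same order for $\Nu$.
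\end{proof}

Equivalently, suppose that $n^a$ gambles, extreme points or bits are available, where $a>1$ is not an integer. Then the least achievable worst-case error tends to $2/\sqrt{27\lfloor a\rfloor}$ as $n\to\infty$. The first values are shown in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
\toprule
$\lfloor a\rfloor$ & 1 & 2 & 3 & 4 & 15\\
\midrule
limiting error & 0.3849 & 0.2722 & 0.2222 & 0.1925 & 0.0994\\
\bottomrule
\end{tabular}
\caption{The least worst-case error for a description of size $n^a$.}\label{tab}
\end{table}

\subsection{Decreasing error}
The bounds are explicit enough to cover every error that tends to zero more slowly than $n^{-1/2}$.

\begin{cor}
Let $\eps=\eps(n)\to0$ and $n\eps^2\to\infty$. If $N$ is any of $\Ng$, $\Ne$, $\Nu$ and $\Nb$, then
\[
\ln N(n,\eps)=\Big(\frac4{27}+o(1)\Big)\frac{\ln(n\eps^2)}{\eps^2}.
\]
\end{cor}
\begin{proof}
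Put $\kappa=4/(27\eps^2)$ and $\Lambda=\kappa\ln(n/\kappa)$. Then $\kappa\to\infty$ and $n/\kappa\to\infty$, and the claim is that $\ln N\sim\Lambda$. We have $\kappa=o(\Lambda)$. Also $\Lambda\ge\ln n$ for large $n$, because $x\ln(n/x)$ increases on $[1,n/e]$. Fix $\eta>0$.

Take $k=\lceil(1+\eta)^2\kappa\rceil$ and $m=\lceil4(1+\eta)/(\eta\eps)\rceil$. Then $\eps_k+4/m\le\eps$ and $m^2=O(\kappa)$. By Corollary~\ref{cor-univ},
\[
\ln N\le k\ln(en/k)+O(\kappa)+\ln\ln n=\big((1+\eta)^2+o(1)\big)\Lambda .
\]
Next take $j=\lfloor\kappa/(1+\eta)^2\rfloor$. Then $\eps_j\ge(1+\eta)\eps$, so in Proposition~\ref{prop-lower} we have $\gamma\ge2\eta/(3+3\eta)$. By \eqref{eq-pack}, $|\F|\ge2^{-6j}(n/(j+1))^{j+1}$, which tends to infinity. Hence $\ln N\ge((1+\eta)^{-2}-o(1))\Lambda$. Now let $\eta\to0$.
\end{proof}

\subsection{Comparison with lower probabilities}
The indicators of all events form a set of $2^n$ gambles. The following example shows that its error does not reach even the first step of Table~\ref{tab}.

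\begin{ex}
Let $n\ge4$, and let all vectors below vanish outside the first four states $x_1,\dots,x_4$. Let $\lpr$ be the lower envelope of
\[
P_2=(0,1,0,0),\qquad P_3=(\tfrac13,0,\tfrac23,0),\qquad P_4=(\tfrac59,0,0,\tfrac49),
\]
and let $\lpr'$ be the lower envelope of these three points and $Q=(0,\tfrac13,\tfrac29,\tfrac49)$.

Consider an event $A$. If $x_2\in A$, then $Q(1_A)\le1=P_2(1_A)$. If $x_2\notin A$ and $x_3\in A$, then $Q(1_A)\le\frac23\le P_3(1_A)$. In the remaining case $Q(1_A)\le P_4(1_A)$. So $\lpr$ and $\lpr'$ have the same upper probabilities, and therefore the same lower probabilities. For $h=(5,1,-1,-4)$, however, $\lpr(h)=1$ and $\lpr'(h)=-\frac53$. Thus
\[
d(\lpr,\lpr')\ge\frac8{3\sqrt{43}}>0.406 .
\]
By Corollary~\ref{cor-main}, a suitable set of $O(n\log n)$ gambles determines every coherent lower prevision within $0.39$. It has a smaller worst-case error than all $2^n$ lower probabilities together.
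\end{ex}

\section{Conclusions}\label{s-con}
At a fixed Euclidean error, gambles and extreme points are equally economical in the worst case, and no other encoding has a smaller exponent. Choosing the gambles in advance costs at most a logarithmic factor, and for some errors this cost cannot be avoided. The common exponent has a simple source. Discarding all but $k$ losses of a unit gamble changes its lower prevision by at most $\eps_k$, if the right losses are kept, and uniform distributions on almost disjoint sets of $3k$ states show that no method does better.

The results are asymptotic in $n$. The constants in the upper bounds grow quickly as $\eps$ approaches $\eps_k$ from above, and we have not tried to make the constructions competitive on small spaces. For a particular set of assessments, a bound such as that of \cite{skulj} can be much smaller than the worst-case error considered here.

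Two cases of the fixed-error problem are left open. We have not determined the orders of growth at the thresholds $\eps=\eps_k$ themselves, where our results place them between $n^k$ and $n^{k+1}$. For $\alpha_k\le\eps\le\beta_k$ we know $\Nu$ and $\Nb$ only up to the factor $\log n$. It would be interesting to know whether this factor disappears at a single value of $\eps$, or whether intermediate orders of growth occur.

\begin{thebibliography}{99}
\bibitem{antonucci} A.~Antonucci and F.~Cuzzolin. Credal sets approximation by lower probabilities: application to credal networks. In \emph{Proceedings of IPMU 2010}. Springer, 2010.
\bibitem{augustin} T.~Augustin, F.~Coolen, G.~de Cooman and M.~Troffaes, editors. \emph{Introduction to Imprecise Probabilities}. Wiley, 2014.
\bibitem{barvinok} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993.
\bibitem{bhr} A.~Blum, S.~Har-Peled and B.~Raichel. Sparse approximation via generating point sets. arXiv:1507.02574.
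\bibitem{bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17 (1976), 393--398.
\bibitem{bi} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16 (1975), 852--853.
\bibitem{cm} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms} 55 (2005), 58--75.
\bibitem{dmw} S.~S. Dey, M.~Molinaro and Q.~Wang. How good are sparse cutting-planes? arXiv:1405.1789.
\bibitem{dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10 (1974), 227--236.
\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{ghk} Y.~Gorodzha, S.~Hoehner and G.~Kur. Approximating the Euclidean ball by polytopes: surprising rates in high dimensions. arXiv:2610.34651.
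\bibitem{kt} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959), 3--86.
\bibitem{monien} B.~Monien. How to find long paths efficiently. \emph{Ann. Discrete Math.} 25 (1985), 239--254.
\bibitem{montes} I.~Montes, E.~Miranda and P.~Vicig. 2-monotone outer approximations of coherent lower probabilities. \emph{Internat. J. Approx. Reason.} 101 (2018), 181--205.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e~5. \'Ecole Polytechnique, 1981.
\bibitem{schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition. Cambridge University Press, 2014.
\bibitem{skulj} D.~\v{S}kulj. Errors bounds for finite approximations of coherent lower previsions on finite probability spaces. arXiv:1609.05661. See also \emph{Proc. Mach. Learn. Res.} 62 (2017), 289--300.
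\bibitem{troffaes} M.~C.~M. Troffaes. Finite approximations to coherent choice. arXiv:1203.0919.
\bibitem{walley} P.~Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.
\end{thebibliography}

\end{document}
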